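\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax estimation of the jump rate of a Piecewise Deterministic Markov Process with unknown jump map and skipped jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Piecewise Deterministic Markov Processes on $(0,\infty)$ that grow along a flow and jump downwards through an unknown increasing map $f$. The only data are $n$ post-jump locations, recorded at every $m$th jump, with $m$ fixed and known. We assume that $f$ is a bi-Lipschitz contraction, and that the jump rate $\lambda$, measured per unit of size, is positive, locally $s$-H\"older and lies between polynomial envelopes. We prove that the minimax $L^2$ rate for $\lambda$ on a compact interval is $n^{-s/(2s+1)}\vee n^{-s/(s+2)}$ for $m=1$, $(n\log n)^{-s/(2s+3)}$ for $m=2$, and $n^{-s/(2s+3)}$ for $m\ge3$. If $f$ is known, the rate is $n^{-s/(2s+1)}$ for every $m$. The main step recovers $f$ from one eigenfunction of the $m$-step kernel by a tangent-line construction.
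\end{abstract}

\section{Introduction}

Piecewise Deterministic Markov Processes (PDMPs), which go back to Davis \cite{Dav}, alternate between a deterministic motion and random jumps. We work with the one-dimensional family studied by Krell \cite{Kre}. The state increases along a flow and jumps at a state-dependent rate $\lambda$. A jump from $y$ lands at $f(y)<y$, where $f$ is increasing. We write $Z_k$ for the location just after the $k$th jump.

Two models motivate this family. The TCP window size process grows linearly and is cut at each congestion \cite{DGR}. The size of a bacterium followed along one line of descent grows exponentially and drops at each division, so that $Z_k$ is the birth size in generation $k$ \cite{DHKR}.

Krell estimates an $s$-H\"older jump rate from $n$ post-jump locations at the rate $n^{-s/(2s+1)}$, up to a factor that may diverge arbitrarily slowly. Her estimator is written in terms of the map $f$ and of consecutive pairs $(Z_{k-1},Z_k)$. We determine how far these two requirements can be removed. Suppose that only $Z_0,Z_m,\dots,Z_{nm}$ are observed, with $m$ fixed and known. Over the class of Definition \ref{class} (positive, locally $s$-H\"older rates with polynomial envelopes, and bi-Lipschitz contractions $f$), the minimax rates on a compact interval are as follows.
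\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|ccc}
 & m=1 & m=2 & m\ge3\\ \hline
f\text{ known} & n^{-\frac{s}{2s+1}} & n^{-\frac{s}{2s+1}} & n^{-\frac{s}{2s+1}}\\
f\text{ unknown} & n^{-\frac{s}{2s+1}}\vee n^{-\frac{s}{s+2}} & (n\log n)^{-\frac{s}{2s+3}} & n^{-\frac{s}{2s+3}}
\end{array}
\]
For $s\ge1$, either requirement can be dropped at no cost in the rate, but dropping both costs one derivative. For $s<1$, not knowing $f$ is already costly when no jump is skipped.

For $m\ge2$, even identifiability is not obvious. The support of $(Z_0,Z_m)$ reveals the iterate $f^m$, but $f^m$ has many $m$th roots. We show that the invariant law and one further eigenfunction define a concave curve, and that $f$ is obtained by intersecting this curve with the tangents to a flattened copy of itself. The construction is stable enough to be followed by a Newton step, which turns the problem into a regression.

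The closest statistical results are those of Krell and Schmisser \cite{KS}, who allow random jumps, construct an adaptive estimator and prove the lower bound $n^{-s/(2s+1)}$. Like Fujii \cite{Fuj}, they observe the locations before and after every jump. Aza\"is and Denis \cite{AD} compare the limit variances of several estimators, again from the whole trajectory, and point out that Krell's estimator requires $f$. The rate $n^{-s/(2s+3)}$ occurs in \cite{DHRR} for a different experiment: the division rule is known, and the data are independent sizes of living cells. We know of no earlier rate or identifiability result for post-jump data with $f$ unknown.

Several of our tools come from other settings. Identifying a process from its invariant law and one eigenpair is an idea of Hansen, Scheinkman and Touzi \cite{HST}, which Gobet, Hoffmann and Rei\ss{} \cite{GHR} turned into minimax rates for reversible scalar diffusions. Our chain is not reversible, so we use its Siegmund dual \cite{Sie} and positivity in place of self-adjointness. The three cases in the table reflect the fact that $Z_m-f^m(Z_0)$ behaves near zero like a Gamma variable of shape $m$. For a location parameter, the gain of $\sqrt{\log n}$ at shape two is due to Woodroofe \cite{Woo}. For $m=1$ we use the local polynomial envelopes of boundary regression \cite{HVK,JMR}, in the form of Drees, Neumeyer and Selk \cite{DNS}. Transformations of the response in boundary regression are considered in \cite{NST}.

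Section \ref{s2} describes the process. Section \ref{s3} gives the class of parameters, the identification results, the estimators and the main theorem. All proofs are in Section \ref{s4}.

\section{PDMP}\label{s2}

Between jumps the process follows a flow $\dot x=v(x)$ on $(0,\infty)$, with $v$ positive and continuous. It jumps from $x$ to $f(x)$ at rate $v(x)\lambda(x)$ per unit of time. Thus $\lambda$ is the jump rate per unit of size. For the TCP process $v=1$. For any known $v$, estimating $\lambda$ and estimating $v\lambda$ on a compact interval are equivalent problems.

Put $\Lambda(x)=\int_0^x\lambda$ and $R=\Lambda\circ f^{-1}$. The location $Y_k$ just before the $k$th jump satisfies $\Lambda(Y_k)=\Lambda(Z_{k-1})+e_k$, where the $e_k$ are independent standard exponential variables. Since $Z_k=f(Y_k)$,
\begin{equation}\label{AR}
R(Z_k)=\Lambda(Z_{k-1})+e_k .
\end{equation}
The chain $(Z_k)$ therefore has the following kernel, which does not involve $v$:
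\begin{equation}\label{P}
P(x,dz)=e^{\Lambda(x)-R(z)}\one_{\{z>f(x)\}}\,dR(z)\le dR(z).
\end{equation}

Let $K_j(x,z)=P^j(x,(0,z])$ for $j\ge0$. By \eqref{AR}, $K_j$ is nonincreasing in $x$. For $j\ge1$ we have $K_j(x,z)=\int_x^\infty K_{j-1}(f(y),z)e^{\Lambda(x)-\Lambda(y)}\lambda(y)dy$. Hence $K_j(\cdot,z)$ is absolutely continuous, with
\begin{equation}\label{back}
\partial_xK_j(x,z)=-\lambda(x)\big(K_{j-1}(f(x),z)-K_j(x,z)\big).
\end{equation}
If a finite signed measure $\mu$ has distribution function $g$, then by Fubini's theorem $\mu P$ has distribution function
\begin{equation}\label{S}
Sg(z)=e^{-R(z)}\int_0^{f^{-1}(z)}g\,de^{\Lambda}=e^{-R(z)}\int_0^z g\circ f^{-1}\,de^{R}.
\end{equation}
This formula defines a positive operator on bounded functions. It satisfies $S1=1-e^{-R}$ and
\begin{equation}\label{dS}
d(Sg)=(g\circ f^{-1}-Sg)\,dR .
\end{equation}

\section{Statistical estimation of the jump rate}\label{s3}

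\subsection{The observation scheme}

Fix an integer $m\ge1$, a starting point $Z_0=x_0>0$, and a compact interval $\cD\subset(0,\infty)$ of positive length. We observe
\[
\xi_k=Z_{mk},\qquad 0\le k\le n,
\]
and estimate $\lambda$ in $L^2(\cD)$ as $n\to\infty$. Jump times and pre-jump locations are not observed.

\subsection{Class of functions}

For $s>0$ let $r=\lceil s\rceil$. The norm $\|g\|_{\mathcal H^s(J)}$ is the sum of $\sup_J|g|$ and the H\"older constant of order $s-r+1$ of $g^{(r-1)}$ on $J$.

\begin{definition}\label{class}
Let $s>0$, $M\ge3$ and $\kappa=1-1/M$. The class $\cF$ consists of the pairs $\theta=(\lambda,f)$ such that $f(0+)=0$ and, for all $0<x<y$ and all integers $k\ge2$,
\begin{gather*}
M^{-1}(x\wedge1)^M\le\lambda(x)\le M(1+x)^M,\qquad \|\lambda\|_{\mathcal H^s([1/k,k])}\le k^M,\\
M^{-1}\le\frac{f(y)-f(x)}{y-x}\le\kappa .
\end{gather*}
\end{definition}

A linear contraction $f$ together with $\lambda(x)=cx^b$, $c>0$, $b\ge0$, belongs to $\cF$ for large $M$. This covers the TCP process with rate $cx^b$ and the bacterium with division rate $cx^{b+1}$. By the Arzel\`a--Ascoli theorem, $\cF$ is compact for locally uniform convergence on $(0,\infty)$.

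Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $s,M,m,x_0,\cD$ and on fixed exponents such as $p,\alpha,\eta$. They never depend on $n$ or $\theta$. A bound holds \emph{locally} if it holds on each compact subset of $(0,\infty)$, with a constant that may also depend on that subset. Objects attached to a second pair $\tilde\theta$ carry a tilde.

\subsection{Ergodicity and identification of the discrete model}

\begin{prop}\label{erg}
For $\theta\in\cF$, the chain has a unique invariant law $\nu$, and $\nu$ has an exponential moment. Its distribution function $F$ satisfies
\begin{equation}\label{N}
dF=N\,dR,\qquad N=F\circ f^{-1}-F .
\end{equation}
Locally, $F$ and $R$ are bi-Lipschitz, and $F$ and $N$ are bounded away from zero. For measurable $g$ with $|g|\le1$ and for $p\ge2$,
\begin{equation}\label{mom}
\Big\|\frac1n\sum_{k=1}^n g(\xi_{k-1},\xi_k)-\E_\nu g(Z_0,Z_m)\Big\|_{L^p(\PP)}\lesssim n^{-1/2}.
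\end{equation}
Let $G(x,z)=\PP_\nu(Z_0\le x,Z_m\le z)$ and $\widehat G_n(x,z)=n^{-1}\sum_{k=1}^n\one_{\{\xi_{k-1}\le x,\,\xi_k\le z\}}$. For every $\eta>0$, the event
\[
\Omega_n=\big\{\|\widehat G_n-G\|_\infty\le n^{-1/2+\eta}\big\}
\]
has probability $1-O(1/n)$.
\end{prop}

Once $f$ is known, \eqref{N} expresses $\lambda$ through $F$ alone. To find $f$ we need a second eigenfunction of $S$. Let $W(x)=e^{-\sqrt x}$. Let $\B$ be the space of continuous functions $g$ on $(0,\infty)$ such that $g/W$ tends to zero at $0$ and at $\infty$, with norm $\|g\|_\B=\sup|g|/W$.

\begin{prop}\label{eig}
Let $\theta\in\cF$. The spectral radius $\gamma$ of $S$ on $\B$ lies in $(0,1)$, and there is a unique $\Phi\in\B$ with $S\Phi=\gamma\Phi$ and $\Phi(1)=1$. It is positive, and $\Phi(z)=\int_0^zu\,dF$ with $u$ nonincreasing, locally bounded and locally Lipschitz. For every $z>0$, the point $f^{-1}(z)$ is the only solution $y>z$ of
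\begin{equation}\label{tan}
\Phi(y)=\gamma\Phi(z)+\gamma u(z)\big(F(y)-F(z)\big).
\end{equation}
\end{prop}

Geometrically, the curve $(F,\Phi)$ is concave. The tangent to the lower curve $(F,\gamma\Phi)$ at parameter $z$ meets it, on the right, at parameter $f^{-1}(z)$. Since $S^m\Phi=\gamma^m\Phi$, both curves can be found from the skipped chain. The next result makes this quantitative. Put
\[
Q(x,z)=K_{m-1}(f(x),z)-K_m(x,z).
\]

\begin{prop}\label{stab}
Let $0<\eta<1$ and let $J\subset(0,\infty)$ be a compact interval. There is $\eps_0>0$ with the following property. Suppose that $\theta,\tilde\theta\in\cF$ and $\|G-\tilde G\|_\infty\le\eps$, with $0<\eps\le\eps_0$. Put $\delta=\eps^{1-\eta}$ and $a=R(1)-\tilde R(1)$. Then, for $x,z\in J$,
\begin{equation}\label{rough}
|f(x)-\tilde f(x)|+|\Lambda(x)-\tilde\Lambda(x)-a|\lesssim\sqrt\delta,
\end{equation}
and, if $m\ge2$,
\begin{equation}\label{lin}
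K_m(x,z)=\tilde K_m(x,z)-\tilde Q(x,z)\big(\Lambda(x)-\tilde\Lambda(x)-a\big)+O(\delta).
\end{equation}
The constants depend on $J$. In particular, for every $m\ge1$, the stationary law of $(Z_0,Z_m)$ determines $(\lambda,f)$ within $\cF$.
\end{prop}

\subsection{Construction of the estimators}\label{est}

Divide $\cD$ into intervals of equal length $h$, called bins. Each estimator below is set to zero wherever its definition fails, and is then truncated to $[0,M(1+\sup\cD)^M]$.

\paragraph{Known map.}
Let $\widehat F=\widehat G_n(\cdot,\infty)$ and $\widehat N=\widehat F\circ f^{-1}-\widehat F$. Take a bounded, compactly supported $\chi$ with $\int t^j\chi(t)dt=\one_{\{j=0\}}$ for $0\le j<r$, and put $\chi_h=h^{-1}\chi(\cdot/h)$. Set
\begin{equation}\label{e0}
\widehat\lambda(y)=\frac1n\sum_{k=1}^n\frac{\chi_h(f^{-1}(\xi_k)-y)}{\widehat N(\xi_k)} .
\end{equation}
This is a variant of Krell's quotient, with the denominator placed inside the sum as in \cite{RH}.

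\paragraph{Unknown map, $m=1$.}
Let $d_0=\inf\cD/M$, and call $k$ an upcrossing if $\xi_{k-1}\le d_0<\xi_k$. Its stationary probability is at least $F(d_0)e^{-R(d_0)}\ge2c_0$, for some $c_0>0$ independent of $\theta$. Let $\widehat\Sigma$ be the empirical survival function of the values $\xi_k$ at the first $\lfloor c_0n\rfloor$ upcrossings, and put $\widehat R=-\log\widehat\Sigma$. On a bin $I$, maximise $\int_Ip$ over the polynomials $p$ of degree at most $r$ such that
\begin{equation}\label{e1}
p(\xi_{k-1})\le\widehat R(\xi_k)\quad\text{for all $k\le n$ with }\xi_{k-1}\in I .
\end{equation}
On $I$, let $\widehat\lambda$ be the derivative of the maximiser with least $L^2(I)$ norm.

\paragraph{Unknown map, $m\ge2$.}
Let $n_1=\lfloor n/2\rfloor$, $\eta=1/(16s+24)$ and $\tau=n^{-\eta}$. Choose $\tilde\theta\in\cF$ that minimises $\|\tilde G-\widehat G_{n_1}\|_\infty$ to within $1/n$. The functions $G$ are continuous on $[0,\infty]^2$ and so form a separable set, which allows a measurable choice. For $n_1<k\le n$ with $x=\xi_{k-1}\in\cD$, put $z_t=\tilde f^m(x)+t$ and
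\begin{equation}\label{e2}
U_k=\tilde\Lambda(x)-\frac{\int_\tau^1\big(\one_{\{\xi_k\le z_t\}}-\tilde K_m(x,z_t)\big)t^{-2}dt}{\int_\tau^1\tilde Q(x,z_t)\,t^{-2}dt}.
\end{equation}
On each bin $I$, fit a polynomial of degree at most $r$ by least squares to the points $(\xi_{k-1},U_k)$ with $\xi_{k-1}\in I$. Let $\widehat\lambda$ be its derivative.

\subsection{Rate of convergence}

Define the minimax risk
\[
\mathcal R_n=\inf_{\widehat\lambda}\ \sup_{\theta\in\cF}\ \E_\theta\big[\|\widehat\lambda-\lambda\|^2_{L^2(\cD)}\big]^{1/2},
\]
where $\widehat\lambda$ runs over all estimators based on $\xi_0,\dots,\xi_n$. Let $\mathcal R_n^\circ$ be the same quantity when $\widehat\lambda$ may also depend on $f$.

\begin{theorem}\label{main}
Fix $s>0$, $M\ge3$ and $m\ge1$. As $n\to\infty$, we have $\mathcal R_n^\circ\asymp n^{-s/(2s+1)}$ and
\[
\mathcal R_n\asymp
\begin{cases}
n^{-s/(2s+1)}\vee n^{-s/(s+2)}, & m=1,\\
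(n\log n)^{-s/(2s+3)}, & m=2,\\
n^{-s/(2s+3)}, & m\ge3 .
\end{cases}
\]
In each case the estimator of Subsection \ref{est} attains the rate when $h^s$ is chosen of the order of that rate.
\end{theorem}

The upper bounds need no smoothness of $f$ beyond Definition \ref{class}. The lower bounds use only $C^\infty$ maps whose derivative obeys the same H\"older bounds as $\lambda$, so imposing those bounds on $f'$ does not change the rates. We do not treat smaller classes of maps, adaptation to $s$ and $M$, or the numerical computation of $\tilde\theta$.

\subsection{An example}

Take $\lambda=1$ and $f(x)=x/2$. Then \eqref{N} reads $F'(z)=2(F(2z)-F(z))$, and \eqref{dS} gives $SF'=F'/2$. Here $\gamma=1/2$ and $\Phi$ is proportional to the invariant density.

Now let $m\ge2$ and $\vartheta(x)=x\exp\big(b\sin(2\pi m^{-1}\log_2x)\big)$, with $b\neq0$ small. The map $\vartheta$ commutes with $f^m$ but not with $f$. Hence $\tilde f=\vartheta^{-1}\circ f\circ\vartheta$ differs from $f$, while $\tilde f^m=f^m$ and $(1,\tilde f)\in\cF$. The support of the observed pairs therefore does not identify the jump map.

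\section{Proofs}\label{s4}

\subsection{Proof of Proposition \ref{erg}}

\begin{proof}[Drift and minorisation]
Since $\lambda\ge1/M$ on $[1,\infty)$, we have $Z_k\le\kappa Z_{k-1}+1+Me_k$. Thus some exponential moment of $Z_k$ is bounded in $k$ and $\theta$. For $x\le d$, the measure $P(x,\cdot)$ dominates $\one_{\{z>f(d)\}}e^{-R(z)}dR(z)$, whose mass is $e^{-\Lambda(d)}$.

We use Harris' theorem in the form of \cite{HM}. Suppose that $PV\le\kappa V+b$ with $V\ge0$. Suppose also that, for some $d>2b/(1-\kappa)$, the laws $P(x,\cdot)$ with $V(x)\le d$ dominate a common measure of mass $\alpha>0$. Then there is a unique invariant law $\nu$, and
\[
|P^kg-\nu(g)|\le C\varrho^k(1+V)\qquad\text{for }|g|\le1,
\]
where $C$ and $\varrho<1$ depend only on $\kappa,b,d,\alpha$. This applies with $V(x)=x$, uniformly over $\cF$. The exponential moment passes to $\nu$ by Fatou's lemma.
\end{proof}

\begin{proof}[The invariant law]
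Equation \eqref{N} follows from $SF=F$ and \eqref{dS}. Since $f^{-1}(z)\ge z/\kappa$, formula \eqref{S} gives
\[
F(z)\ge F(z/\sqrt\kappa)\big(1-e^{\Lambda(z/\sqrt\kappa)-\Lambda(z/\kappa)}\big).
\]
Moreover $F(d)\ge1/2$ for some $d$ independent of $\theta$. Finitely many iterations show that $F$ is locally bounded away from zero. Comparing \eqref{N} with $\nu=\nu P$ gives
\begin{equation}\label{N2}
N(z)=e^{-R(z)}\int_0^{f^{-1}(z)}e^{\Lambda}dF\ge e^{-R(z)}F(z).
\end{equation}
The function $R$ is locally bi-Lipschitz by Definition \ref{class}, hence so is $F$.
\end{proof}

\begin{proof}[The empirical measure]
Let $\bar g(x)=\E_xg(x,Z_m)$ and $g^*=\sum_{j\ge0}(P^{mj}\bar g-\nu(\bar g))$, so that $|g^*(x)|\lesssim1+x$. The variables
\[
g(\xi_{k-1},\xi_k)-\nu(\bar g)+g^*(\xi_k)-g^*(\xi_{k-1})
\]
are martingale differences, bounded in $L^p$. Burkholder's inequality yields \eqref{mom}.

By monotonicity, $\|\widehat G_n-G\|_\infty$ exceeds by at most $2/n$ the maximum of $|\widehat G_n-G|$ over the points $(F^{-1}(i/n),F^{-1}(j/n))$, $0\le i,j\le n$. A union bound and \eqref{mom} give $\PP(\Omega_n^c)\lesssim n^{2-p\eta}$, and we take $p$ large.
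\end{proof}

\subsection{Proof of Proposition \ref{eig}}

\begin{proof}[The leading eigenvalue]
Let $p\ge1$. For $z\ge1$, cutting the first integral in \eqref{S} at $z/\sqrt\kappa$ gives
\[
S(W^p)(z)\le W^p(z/\sqrt\kappa)+\exp\big(-(\kappa^{-1}-\kappa^{-1/2})z/M\big).
\]
Also $S(W^p)\le1-e^{-R}$ everywhere. Hence, uniformly over $\cF$,
\begin{equation}\label{SW}
S(W^p)/W^p\text{ is bounded and tends to zero at $0$ and at $\infty$.}
\end{equation}
By \eqref{dS}, the image under $S$ of the unit ball of $\B$ is locally equi-Lipschitz. With \eqref{SW}, this shows that $S$ is compact on $\B$.

Along a convergent sequence in $\cF$, the kernels $\lambda(x)e^{\Lambda(x)-R(z)}\one_{\{x<f^{-1}(z)\}}$ converge in $L^1(dx)$, locally uniformly in $z$. With \eqref{SW}, this shows that $\theta\mapsto S$ is continuous in operator norm.

If $g\ge0$ and $g(x)>0$, then $S^kg>0$ on $[f^k(x),\infty)$, and $f^k(x)\to0$. The closed ideals of the Banach lattice $\B$ are the sets of functions vanishing on a given closed set. So every power of $S$ is irreducible, that is, it leaves no nontrivial closed ideal invariant.

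We use the Krein--Rutman theorem in the following form (\cite[Theorem V.5.2]{Sch} and \cite{dP}). A compact, positive, irreducible operator on an infinite-dimensional Banach lattice has a positive spectral radius. This radius is an algebraically simple eigenvalue, with a positive eigenvector and a strictly positive eigenfunctional.

Applied to $S$, the theorem gives $\gamma>0$, an eigenfunction $\Phi>0$ and an eigenfunctional $\pi$. We normalise them by $\Phi(1)=\pi(\Phi)=1$. Applied to $S^m$, it shows that $\gamma^m$ is algebraically simple too. At a point where $\Phi$ is maximal, $\gamma\Phi\le(1-e^{-R})\Phi$, so $\gamma<1$.

The spectral radius is continuous on compact operators, and the spectral projection of an isolated simple eigenvalue is continuous in the operator. Thus $\gamma$ and $\Phi\in\B$ are continuous in $\theta$. Since $\cF$ is compact,
\begin{equation}\label{unif}
\gamma\gtrsim1,\qquad 1-\gamma\gtrsim1,\qquad\|\Phi\|_\B\lesssim1,\qquad\Phi\gtrsim1\text{ locally}.
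\end{equation}
\end{proof}

\begin{proof}[Concavity]
Let $\mathcal C$ be the closed convex cone of $g\in\B$ such that $g\circ F^{-1}$ is concave. Such a $g$ is the distribution function of $w\nu$ for some nonincreasing $w\in L^1(\nu)$. By \eqref{P}, \eqref{N} and \eqref{N2}, the density of $(w\nu)P$ with respect to $\nu$ is
\[
z\mapsto\int_0^{f^{-1}(z)}we^\Lambda dF\Big/\int_0^{f^{-1}(z)}e^\Lambda dF .
\]
This is nonincreasing, so $S\mathcal C\subset\mathcal C$. The function $g=F(1-F)$ lies in $\mathcal C$ because $\nu$ has an exponential moment. Since $\gamma$ is a simple pole of the resolvent,
\[
\pi(g)\Phi=\lim_{\zeta\downarrow\gamma}(\zeta-\gamma)\sum_{k\ge0}\zeta^{-k-1}S^kg\in\mathcal C .
\]
As $\pi(g)>0$, we obtain $d\Phi=u\,dF$ with $u$ nonincreasing.
\end{proof}

\begin{proof}[The tangent equation]
By \eqref{dS} and \eqref{N}, we may take $\gamma uN=\Phi\circ f^{-1}-\gamma\Phi$. This is \eqref{tan} for $y=f^{-1}(z)$. It also shows that $u$ is locally bounded. Hence $\Phi$ is locally Lipschitz, and then so is $u$.

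Let $\Psi(z,y')=\Phi(y')-\gamma\Phi(z)-\gamma u(z)(F(y')-F(z))$. This is a concave function of $F(y')$. It equals $(1-\gamma)\Phi(z)$ at $y'=z$, and vanishes at $y'=y=f^{-1}(z)$. Since $F(y)-F(z)\le1$, concavity gives
\begin{equation}\label{trans}
\begin{gathered}
|\Psi(z,y')|\ge(1-\gamma)\Phi(z)\,|F(y')-F(y)|\quad\text{for }y'\ge z,\\
u(y)-\gamma u(z)\le-(1-\gamma)\Phi(z).
\end{gathered}
\end{equation}
The first inequality proves uniqueness.
\end{proof}

\subsection{Proof of Proposition \ref{stab}}

The function $u$ may be unbounded near zero, so we first control it on the whole half-line.

\begin{lemma}\label{tails}
Let $0<\alpha<1$. On $(0,\infty)$ we have $\Phi\lesssim F^\alpha$, $\Phi\lesssim e^{-R}$ and $|u|\lesssim F^{\alpha-1}$.
\end{lemma}

\begin{proof}
We use a comparison principle. Let $g\ge0$ be bounded, and suppose that $Sg\le\gamma g$ and $SW\le\gamma W/2$ wherever $g<\Phi$. Then $\Phi\le g$. Indeed, put $\sigma=\sup(\Phi-g)_+/W<\infty$. Wherever $g<\Phi$,
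\[
\gamma(\Phi-g)\le S(\Phi-g)\le\sigma SW\le\sigma\gamma W/2,
\]
so $\sigma\le\sigma/2$.

By H\"older's inequality, $S(F^\alpha)\le(SF)^\alpha(S1)^{1-\alpha}\le F^\alpha R^{1-\alpha}$. Choose $z_0$ such that $R^{1-\alpha}\le\gamma$ and $SW\le\gamma W/2$ on $(0,z_0]$. The principle applies to $g=\|\Phi\|_\infty(F/F(z_0))^\alpha$.

Next, $R(x)-\Lambda(x)\gtrsim x$ for $x\ge1$. So we can choose $z_1$ such that $\int_{z_1}^\infty e^{-R}de^\Lambda\le\gamma/2$ and $SW\le\gamma W/2$ on $[z_1,\infty)$. Take $A=2\gamma^{-1}\|\Phi\|_\infty e^{R(z_1)}$ and $g=\|\Phi\|_\infty\wedge Ae^{-R}$. If $g(z)<\Phi(z)$, then $z>z_1$ and
\[
Sg(z)\le e^{-R(z)}\big(\|\Phi\|_\infty e^{\Lambda(z_1)}+A\gamma/2\big)\le\gamma g(z).
\]
The principle applies again. By \eqref{SW} and \eqref{unif}, $z_0$ and $z_1$ can be chosen independently of $\theta$.

Finally, concavity gives $-\Phi/(1-F)\le u\le\Phi/F$, and $1-F\ge e^{-R}$.
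\end{proof}

\begin{proof}[Step 1: the eigenpair]
Note that $\|F-\tilde F\|_\infty\le\eps$. Let $\rho=S^m\tilde\Phi-\tilde\gamma^m\tilde\Phi$. Then
\[
\rho(z)=\int_0^\infty\tilde u\,dE_z,\qquad\text{where}\quad E_z(x)=\int_0^x(K_m-\tilde K_m)(\cdot,z)\,d\tilde F .
\]
We have $E_z(x)=(G-\tilde G)(x,z)+\int_0^xK_m(\cdot,z)\,d(\tilde F-F)$. Since $K_m(\cdot,z)$ is nonincreasing with values in $[0,1]$, it follows that $|E_z|\le2\eps$.

Cut the integral defining $\rho(z)$ at $\tilde F^{-1}(\eps)$. On the left, $|dE_z|\le d\tilde F$, so Lemma \ref{tails} gives a contribution $O(\eps^\alpha)$. On the right, $\tilde u$ is monotone and $O(\eps^{\alpha-1})$, so integration by parts gives $O(\eps^\alpha)$ as well.

Lemma \ref{tails} also gives $\tilde\Phi\lesssim W^p$ for every $p$, and then $|\rho|\lesssim W^p$ by \eqref{SW}. Combining the two bounds, $\|\rho\|_\B\lesssim\eps^{\alpha(1-1/p)}$. This is at most $\delta$ for $\alpha$ close to $1$ and $p$ large.

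Consider the operator
\[
L(g,t)=(S^m-\gamma^m)g-t\tilde\Phi
\]
from $\{g\in\B:g(1)=0\}\times\mathbb R$ to $\B$. Since $\gamma^m$ is simple, $S^m-\gamma^m$ maps the first factor isomorphically onto $\ker\pi$. Since $\pi(\tilde\Phi)>0$, $L$ is invertible. It is norm-continuous in $(\theta,\tilde\theta)\in\cF^2$, so $\|L^{-1}\|\lesssim1$ by compactness. As $L(\tilde\Phi-\Phi,\tilde\gamma^m-\gamma^m)=\rho$, we get from \eqref{unif} that
\begin{equation}\label{pair}
\|\Phi-\tilde\Phi\|_\infty+|\gamma-\tilde\gamma|\lesssim\delta .
\end{equation}
\end{proof}

\begin{proof}[Step 2: the jump map]
All estimates from now on are local. Call a function $\varphi$ \emph{negligible} if $|\int_I\varphi\,dF|\lesssim\delta$ for all subintervals $I$ of any given compact interval. A function that is $O(\delta)$ is negligible. By integration by parts, negligibility is preserved under multiplication by a function whose supremum and variation are locally $O(1)$.

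The function $u-\tilde u$ is negligible, by \eqref{pair} and the identity
\[
\int_I(u-\tilde u)\,dF=\int_Id(\Phi-\tilde\Phi)+\int_I\tilde u\,d(\tilde F-F).
\]
It is also bounded and Lipschitz. If its modulus equals $b$ at some point, it keeps its sign and has modulus at least $b/2$ on an interval of length $\gtrsim b$. Hence $|u-\tilde u|\lesssim\sqrt\delta$.

Write $y=f^{-1}(z)$ and $\tilde y=\tilde f^{-1}(z)$. Subtracting $\tilde\Psi(z,\tilde y)=0$ and using \eqref{pair}, we find
\[
\Psi(z,\tilde y)=-\gamma(u-\tilde u)(z)\big(F(\tilde y)-F(z)\big)+O(\delta).
\]
As a function of $z$, this is both negligible and $O(\sqrt\delta)$. By \eqref{trans} and \eqref{unif}, $|y-\tilde y|\lesssim\sqrt\delta$, and so $|f-\tilde f|\lesssim\sqrt\delta$. On the other hand,
\[
\Psi(z,\tilde y)=\int_y^{\tilde y}\big(u-\gamma u(z)\big)dF=\big(u(y)-\gamma u(z)\big)\big(F(\tilde y)-F(y)\big)+O(\delta).
\]
The first factor on the right is Lipschitz in $z$, and bounded away from zero by \eqref{trans}. Therefore
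\begin{equation}\label{neg}
F\circ f^{-1}-F\circ\tilde f^{-1}\quad\text{is negligible,}
\end{equation}
and so is $N-\tilde N$. By \eqref{N},
\begin{equation}\label{RR}
R(z)-\tilde R(z)-a=\int_1^z\frac{\tilde N-N}{N\tilde N}\,dF+\int_1^z\frac{d(F-\tilde F)}{\tilde N}=O(\delta).
\end{equation}
Since $\Lambda=R\circ f$, \eqref{rough} follows. If $G=\tilde G$, letting $\eps\to0$ for each $J$ gives $\theta=\tilde\theta$.
\end{proof}

\begin{proof}[Step 3: linearisation]
Let $x\in J$. By \eqref{rough}, if $\eps_0$ is small there is $x'\ge x/2$ with $\tilde\Lambda(x')=\Lambda(x)-a$ and $|x'-x|\lesssim\sqrt\delta$. We claim that, for $1\le j\le m$,
\begin{equation}\label{KK}
K_j(x,z)=\tilde K_j(x',z)+O(\delta),\qquad0<z\le M^{m-j}\sup J .
\end{equation}
Both kernels vanish for $z\le z_-=M^{-m}\inf J/2$. As $K_1(x,z)=(1-e^{\Lambda(x)-R(z)})_+$, the case $j=1$ follows from \eqref{RR}.

Assume \eqref{KK} for some $j<m$, and put $g=K_j(x,\cdot)$. Since $\tilde S$ is positive and $\tilde S1\le1$, it suffices to show that $Sg-\tilde Sg=O(\delta)$. By \eqref{S},
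\begin{align*}
Sg(z)-\tilde Sg(z)={}&\int_{z_-}^z\big(g\circ f^{-1}-g\circ\tilde f^{-1}\big)\frac{e^{R-R(z)}}{N}\,dF\\
&+\int_{z_-}^zg\circ\tilde f^{-1}\,d\big(e^{R-R(z)}-e^{\tilde R-\tilde R(z)}\big).
\end{align*}
The second integral is $O(\delta)$ by \eqref{RR} and integration by parts.

For the first, \eqref{dS} gives $dg=w\,dF$, where $w=(K_{j-1}(x,f^{-1}(\cdot))-g)/N$ has supremum and variation locally $O(1)$. With $y=f^{-1}(t)$ and $\tilde y=\tilde f^{-1}(t)$,
\[
g(y)-g(\tilde y)=w(y)\big(F(y)-F(\tilde y)\big)+O\big(\sqrt\delta\,\omega(y)\big),
\]
where $\omega(y)$ is the variation of $w$ on $[y-C\sqrt\delta,y+C\sqrt\delta]$. The main term contributes $O(\delta)$ by \eqref{neg}. By Fubini's theorem the integral of $\omega$ is $O(\sqrt\delta)$, so the remainder contributes $O(\delta)$ too. This proves \eqref{KK}.

If $m\ge2$, then $\tilde Q(\cdot,z)$ is locally Lipschitz by \eqref{back}. Using \eqref{back} once more,
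\[
\tilde K_m(x',z)-\tilde K_m(x,z)=-\int_x^{x'}\tilde Q(\cdot,z)\,d\tilde\Lambda=-\tilde Q(x,z)\big(\tilde\Lambda(x')-\tilde\Lambda(x)\big)+O(\delta).
\]
Together with \eqref{KK}, this is \eqref{lin}.
\end{proof}

\subsection{Proof of Theorem \ref{main}: upper bounds}

In each case we show that $\E(\widehat\lambda(y)-\lambda(y))^2\lesssim h^{2s}$ for $y\in\cD$ and large $n$. Truncation does not increase the error, and it allows us to discard events of probability $O(1/n)$.

\begin{proof}[Known map]
Here $h\asymp n^{-1/(2s+1)}$. Let $g(z)=\chi_h(f^{-1}(z)-y)/N(z)$. By \eqref{N},
\[
\nu(g)=\int\chi_h(x-y)\lambda(x)dx=\lambda(y)+O(h^s).
\]
By \eqref{P}, $P^m|g|\lesssim1$ and $P^m(g^2)\lesssim1/h$. Write $g(\xi_k)$ as a martingale difference plus $P^mg(\xi_{k-1})$, and apply \eqref{mom} to the latter. This shows that $n^{-1}\sum g(\xi_k)-\nu(g)$ has second moment $O(1/(nh))$. The same holds for $|g|$.

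On $\Omega_n$, with $\eta=1/(4s+2)$, the estimator \eqref{e0} differs from $n^{-1}\sum g(\xi_k)$ by $O(n^{-1/2+\eta})\,n^{-1}\sum|g(\xi_k)|$. Each of these errors is $O(h^s)$ in $L^2(\PP)$.
\end{proof}

\begin{proof}[Unknown map, $m=1$]
Here $h\asymp n^{-1/(2s+1)}\vee n^{-1/(s+2)}$. We work on $\Omega_n$, with $\eta$ so small that $n^{-1/2+\eta}=o(h)$. Then at least $n_0=\lfloor c_0n\rfloor$ upcrossings occur by time $n$.

By \eqref{P} and the strong Markov property, the values of the infinite trajectory at its successive upcrossings are independent, with survival function $\Sigma(z)=e^{R(d_0)-R(z)}$ for $z\ge d_0$. Define $\widehat\Sigma$ from the first $n_0$ of them. Then $V=\widehat\Sigma/\Sigma$ is a martingale in $z$ with $V(d_0)=1$, and
\[
\E(V(z')-V(z))^2=\big(1/\Sigma(z')-1/\Sigma(z)\big)/n_0,\qquad z<z'.
\]
Fix a bin $I$ with left endpoint $x_1$, and let $I'=[f(x_1),f(x_1)+2h]\subset[d_0,\infty)$. By Doob's inequality, $\omega=\sup_{I'}|V-V(f(x_1))|$ satisfies $\E\omega^2\lesssim h/n$. Also $V\ge1/2$ on $I'$ outside an event of probability $O(1/n)$. In that case there is a random constant $b$ such that
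\begin{equation}\label{Rhat}
|\widehat R-R-b|\le2\omega\quad\text{on }I'.
\end{equation}

Let $C_r$ be such that $\|p\|_\infty+h\|p'\|_\infty\le C_rh^{-1}\int_I|p|$ for all polynomials of degree at most $r$ on $I$. Divide $I$ into $q=\lceil4C_r\rceil$ equal parts. On $\Omega_n$, each part contains $\xi_{k-1}$ for at least $n'\asymp nh$ indices $k\le n$, with $n'$ deterministic.

For each part, take the least $e_k$ among the first $n'$ such indices of the infinite trajectory. The indices are predictable, so this minimum is exponential with parameter $n'$. Let $e^*$ be the largest of the $q$ minima. Then $\E(e^*)^2\lesssim(nh)^{-2}$. Since $nh^2\gtrsim n^{s/(s+2)}$, we may assume $e^*\le ch$ for any fixed $c>0$. For small $c$, \eqref{AR} then places $\xi_k$ in $I'$ for the $q$ minimising indices.

Let $\Pi$ be the Taylor polynomial of degree $r$ of $\Lambda+b$ at $x_1$. Put $\beta=Ch^{s+1}+2\omega+e^*$, where $Ch^{s+1}$ bounds the Taylor remainder on $I$. Since $\widehat R$ is nondecreasing, \eqref{Rhat} gives
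\[
\widehat R(\xi_k)\ge\widehat R(f(\xi_{k-1}))\ge\Pi(\xi_{k-1})-\beta\quad\text{whenever }\xi_{k-1}\in I.
\]
So $\Pi-\beta$ satisfies \eqref{e1}. At the $q$ minimising indices, \eqref{AR} and \eqref{Rhat} give $\widehat R(\xi_k)\le\Pi(\xi_{k-1})+\beta$.

Let $p$ satisfy \eqref{e1} and $\int_Ip\ge\int_I(\Pi-\beta)$. Then $p_0=p-\Pi-\beta$ has mean at least $-2\beta$ on $I$, and is nonpositive somewhere in each part. Thus
\[
h^{-1}\int_I|p_0|\le2\sup_I(p_0)_++2\beta\le\frac{2h}{q}\|p_0'\|_\infty+2\beta .
\]
By the choice of $q$, $\|p_0\|_\infty+h\|p_0'\|_\infty\le4C_r\beta$. Hence a maximiser exists, and $|\widehat\lambda-\lambda|\lesssim\beta/h$ on $I$. The mean squared error is
\[
O\big(h^{2s}+(nh)^{-1}+n^{-2}h^{-4}\big)=O(h^{2s}).\qedhere
\]
\end{proof}

For $m\ge2$ we need the behaviour of the kernel near the edge of its support.

\begin{lemma}\label{edge}
Locally in $x$, for $0\le t\le2$ and $1\le j\le m$, we have $K_j(x,f^j(x)+t)\asymp t^j$. If $m\ge2$, then $Q(x,f^m(x)+t)\gtrsim t^{m-1}$.
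\end{lemma}

\begin{proof}
Start from $Z_0=x$ and put $V_i=Y_i-Z_{i-1}$. The bounds on the slopes of $f$ give
\[
M^{-j}\sum_{i\le j}V_i\le Z_j-f^j(x)\le\sum_{i\le j}V_i.
\]
The joint density of $(V_1,\dots,V_j)$ is $\asymp1$ on bounded subsets of $(0,\infty)^j$. This proves the first claim.

Next, $Q(x,z)=\E_x[K_{m-1}(f(x),z)-K_{m-1}(Z_1,z)]$. The integrand is nonnegative, and its second term vanishes when $Z_1>M^mz$. Hence $Q(x,z)\ge e^{-R(M^mz)}K_{m-1}(f(x),z)$, and the first claim applies.
\end{proof}

\begin{proof}[Unknown map, $m\ge2$]
Put $\ell_n=\int_\tau^1t^{m-3}dt$. This is of order $\log n$ for $m=2$ and of order $1$ for $m\ge3$, so $h\asymp(n\ell_n)^{-1/(2s+3)}$.

On $\Omega_{n_1}$, Proposition \ref{stab} applies with $\eps=5n^{-1/2+\eta}$, so that $\delta\lesssim n^{-1/2+2\eta}$. Our choice of $\eta$ gives $h^{s+1}\asymp(n\ell_n)^{-1/2+4\eta}$. Therefore
\[
\delta/\tau=o(h^{s+1}),\qquad\sqrt\delta=o(\tau),\qquad n^{-1/2+\eta}=o(h).
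\]

Let $k>n_1$. Condition on $\xi_0,\dots,\xi_{k-1}$, and suppose that $\Omega_{n_1}$ holds and $x=\xi_{k-1}\in\cD$. By Lemma \ref{edge} applied to $\tilde\theta$, the denominator in \eqref{e2} is $\gtrsim\ell_n$. By \eqref{lin}, the conditional mean of $U_k$ is $\Lambda(x)-a+O(\delta/\tau)$.

By \eqref{rough}, $z_t\le f^m(x)+2t$ for $t\ge\tau$, and so $K_m(x,z_t)\lesssim t^m$. The conditional variance of the numerator in \eqref{e2} is thus at most
\[
\int_\tau^1\!\!\int_\tau^1\frac{K_m(x,z_{t\wedge t'})}{(tt')^2}\,dt\,dt'\le2\int_\tau^1K_m(x,z_t)\,t^{-3}dt\lesssim\ell_n .
\]
We have shown that, on $\Omega_{n_1}$,
\[
U_k=\Lambda(\xi_{k-1})-a+O(h^{s+1})+\zeta_k,
\]
where the $\zeta_k$ are martingale differences with conditional variance $O(1/\ell_n)$.

Fix a bin $I$ with left endpoint $x_1$. Let $\mathbf p_k$ be the vector of the powers $((\xi_{k-1}-x_1)/h)^j$, $0\le j\le r$, if $\xi_{k-1}\in I$, and zero otherwise. Sums below are over $n_1<k\le n$.

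On $\Omega_{n_1}\cap\Omega_n$, every subinterval of $I$ of length $\gtrsim h$ contains $\asymp nh$ of the points $\xi_{k-1}$. A polynomial of degree at most $r$ is at least half its maximum, in modulus, on such a subinterval. So the least eigenvalue of $\sum\mathbf p_k\mathbf p_k^\top$ is $\gtrsim nh$. Apply the normal equations to the difference between the fitted polynomial and the Taylor polynomial of $\Lambda-a$. They give
\[
\sup_I|\widehat\lambda-\lambda|\lesssim h^s+\frac1{nh^2}\Big|\sum\mathbf p_k\zeta_k\Big| .
\]
By \eqref{P}, $\PP(\xi_{k-1}\in I)\lesssim h$. Hence $\E\big[\one_{\Omega_{n_1}}|\sum\mathbf p_k\zeta_k|^2\big]\lesssim nh/\ell_n$, and the mean squared error is
\[
O\big(h^{2s}+(n\ell_nh^3)^{-1}\big)=O(h^{2s}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}: lower bounds}

Divide $\cD$ into $q$ bins of length $h$, with left endpoints $x_1,\dots,x_q$. Fix a nonzero $C^\infty$ function $0\le\psi\le1$ with compact support in $(0,1)$. For $\sigma\in\{0,1\}^q$ put
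\[
\Lambda_\sigma(x)=x+\eps\sum_{j=1}^q\sigma_j\,\psi\Big(\frac{x-x_j}h\Big),\qquad\eps=c_*h^{s+1},\qquad\lambda_\sigma=\Lambda_\sigma' .
\]
For a small constant $c_*$, we have $2/3\le\lambda_\sigma\le4/3$, and both $(\lambda_\sigma,x/2)$ and $(\lambda_\sigma,\Lambda_\sigma/2)$ belong to $\cF$.

Call two vectors $\sigma$ neighbours if they differ in one coordinate. We use Assouad's lemma \cite[Theorem 2.12]{Tsy}: if one of the two Kullback divergences between the laws of each pair of neighbours is $O(1)$, then every estimator of $\sigma$ has maximal expected Hamming error $\gtrsim q$. Changing one coordinate changes $\lambda_\sigma$ by $\asymp h^{2s+1}$ in squared $L^2$ norm, on its own bin. The minimax risk is then $\gtrsim h^s$.

It remains to bound the divergences. Index two neighbours by $0$ and $1$, so that $\Delta=\Lambda_1-\Lambda_0$ satisfies $0\le\Delta\le\eps\one_I$ for one bin $I$.

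\begin{proof}[A fixed map]
Take $f(x)=x/2$ and reveal all $mn$ jumps. The divergence contributed by each is at most
\[
\int\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)\le\int\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\lesssim h^{2s+1}.
\]
The choice $h\asymp n^{-1/(2s+1)}$ gives $\mathcal R_n\ge\mathcal R_n^\circ\gtrsim n^{-s/(2s+1)}$.
\end{proof}

\begin{proof}[A map that compensates the rate]
Now take $f_\sigma=\Lambda_\sigma/2$. Then $R(z)=2z$ for every $\sigma$, and \eqref{AR} becomes
\[
Z_k=f_\sigma(Z_{k-1})+e_k/2,\qquad 1/3\le f_\sigma'\le2/3.
\]
Consider one block of $m$ jumps under model $0$. Given $Z_0$, the likelihood ratio of model $1$ for $(Z_1,\dots,Z_m)$ is
\[
L=\prod_{i=1}^me^{\Delta(Z_{i-1})}\one_{\{e_i>\Delta(Z_{i-1})\}} .
\]
As $L\le e^{m\eps}$, the first block contributes at most $m\eps$ to the divergence of model $1$ from model $0$. Every later block starts, under either model, from a law with density at most $2$. Give $Z_0$ any such law. By the chain rule, and since the $\chi^2$ divergence dominates the Kullback divergence, it suffices to bound
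\[
\mathcal I=\E\big[\E[L-1\mid Z_0,Z_m]^2\big].
\]

Let $A_i=\{Z_{i-1}\in I,\ e_i\le\eps\}$ and $p_i=\PP(A_i\mid Z_0,Z_m)$. We have
\[
|L-1|\lesssim\sum_{i=1}^m\big(\eps\one_{\{Z_{i-1}\in I\}}+\one_{A_i}\big).
\]
Given $e_1,\dots,e_m$, the variable $Z_{i-1}$ is a function of $Z_0$ with slope at least $3^{-m}$. Hence
\begin{equation}\label{visit}
\PP(Z_{i-1}\in I\mid e_1,\dots,e_m)\lesssim h .
\end{equation}
By Jensen's inequality and the identity $\E p_i^2=\E[\one_{A_i}p_i]$,
\begin{equation}\label{chi}
\mathcal I\lesssim\eps^2h+\sum_{i=1}^m\E[\one_{A_i}p_i].
\end{equation}

Put $T=Z_m-f_0^m(Z_0)$, so that $T\ge3^{-m}(e_1+\dots+e_m)$. We claim that
\begin{equation}\label{bridge}
p_i\lesssim\eps\big(1+(T\vee\eps)^{-1}\big)\quad\text{on }A_i .
\end{equation}
For $m=1$ this is clear, because $T\le\eps$ on $A_1$. Let $m\ge2$. Given $Z_0=z_0$ and $Z_m=z_m$, the vector $(Z_1,\dots,Z_{m-1})$ has density proportional to $\prod_{j=1}^{m-1}w(z_j)$ on the set
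\[
B=\{z_j>f_0(z_{j-1})\text{ for }1\le j\le m\},
\]
where $w(z)=e^{2f_0(z)-2z}$ lies between $e^{-2z}$ and $e^{-2z/3}$.

The set $B$ contains all points with $0<z_j-f_0(z_{j-1})<(T\wedge1)/m$ for $j<m$. On $A_i$ we have $z_0\le3^m\sup\cD$, so the weighted mass of $B$ is $\gtrsim(T\wedge1)^{m-1}$.

On $B$, each $z_j$ lies in a fixed interval of length $3^mT$, over which the integral of $w$ is $O(T\wedge1)$. Given the other coordinates, the condition $e_i\le\eps$ confines $z_i$ (or $z_{m-1}$, if $i=m$) to an interval of length $O(\eps)$. So this part of $B$ has weighted mass $O(\eps(T\wedge1)^{m-2})$. Thus $p_i\lesssim\eps/(T\wedge1)$ on $A_i$. Together with $p_i\le1$, this proves \eqref{bridge}.

Let $\Gamma=\sum_{j\ne i}e_j$, a sum of $m-1$ exponential variables independent of $e_i$. From \eqref{visit}, \eqref{chi}, \eqref{bridge} and $\PP(e_i\le\eps)\le\eps$, we obtain
\[
\mathcal I\lesssim h\eps^2\,\E\Big[1+\frac1{\Gamma\vee\eps}\Big]\lesssim
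\begin{cases}
h\eps, & m=1,\\
h\eps^2\log(1/\eps), & m=2,\\
h\eps^2, & m\ge3 .
\end{cases}
\]
The total divergence is at most $m\eps$ plus $n$ times this bound. Since $\eps=c_*h^{s+1}$, it is $O(1)$ when $h$ is of order $n^{-1/(s+2)}$, $(n\log n)^{-1/(2s+3)}$ and $n^{-1/(2s+3)}$, respectively. This gives the remaining lower bounds and completes the proof of Theorem \ref{main}.
\end{proof}

\end{document}
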